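\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\Val}{\mathrm{Val}}

\title{The Price of Moving First:\\
Running Any Online Allocation Algorithm with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in online problems with many objectives, seeing the current input
before acting is worth almost nothing against a class of policies. Take any
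online algorithm that is shown the vector costs of all $K$ actions before it
chooses one. We turn it, as a black box, into a learner who acts first and sees
only the cost of her own action. Every monotone Lipschitz guarantee of the
algorithm, convex or not, carries over with an additive loss of
$\tilde O(\sqrt{KT})$ in $T$ rounds, which is optimal up to logarithms.
Competitive ratios carry over up to a factor $1+\epsilon$, with an additive term
that does not depend on $T$. Competitive analysis and adversarial bandit learning
therefore admit the same guarantees. As an application, we determine the
competitive ratio of adversarial contextual bandits with $d$ knapsacks. Over a
wide range of budgets it is $(1+o(1))\ln(d\sqrt T)$, where the previous bound was
$O(\log d\cdot\log T)$.
\end{abstract}

\section{Introduction}

We study how much the order of moves matters in online multiobjective
optimization. In each of $T$ rounds an adversary assigns a cost vector in
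$[0,1]^d$ to each of $K$ actions, and a decision maker picks one action. The
vectors she picks add up to her \emph{load} $L$. She is judged by comparing $L$
with the loads $L_\pi$ that the policies $\pi$ in a class $\Pi$ would have
incurred. In competitive analysis she moves second, and sees all $K$ vectors
before choosing. In adversarial bandit learning she moves first, and afterwards
sees only the vector she chose.

Lee, Noarov, Pai and Roth~\cite{LNPR} showed that the order of moves can be
exchanged for one particular goal. In a sequence of vector-valued games $\ell^t$
whose losses she observes, a first mover can guarantee
\[
\max_{j\in[d]}\sum_{t}\ell^t_j(x^t,y^t)\le\sum_t w_A^t+O\big(\sqrt{T\ln d}\big),
\qquad
w_A^t=\sup_y\min_x\max_j\ell^t_j(x,y).
\]
Their Adversary-Moves-First (AMF) benchmark describes a second mover who treats
each round in isolation. Good online algorithms do not behave this way. They save
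budget for later, and steer away from resources that they have already loaded.
Bandit analogues of such algorithms have been designed one goal at a
time~\cite{ISSS,KS,KMS}, and Lee et al.\ note that the benchmark of~\cite{KS} is
incomparable to theirs. This leaves a basic question: \emph{which guarantees of a
second mover can be obtained by a learner who moves first and has only bandit
feedback?}

We show that essentially all of them can. The learner runs the second mover on a
\emph{fictional} cost sequence, which she makes up as she goes. Write $\hat L$
and $\hat L_\pi$ for the loads of the second mover and of the policies on that
sequence. Our main result (Theorem~\ref{thm:main}) is that, with probability
$1-\delta$, at all times and in all coordinates,
\[
L\le(1+\epsilon)\hat L+R
\quad\text{and}\quad
\hat L_\pi\le(1+\epsilon)L_\pi+R\ \ \text{for all }\pi\in\Pi,
\qquad
R=O\Big(\frac K\epsilon\ln\frac{d|\Pi|}\delta\Big).
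\]
So the learner pays no more than the second mover does, on an input that is no
harder for any policy. Whatever the second mover guarantees on every input then
holds for the learner.

The obstacle is that the loads $L_\pi$ are not observed. Estimating them requires
actions that the second mover may have good reason to avoid, and this leads to an
error of order $T^{2/3}$. Our learner never explores. She plays as if rarely
chosen actions were cheaper than they are, and a saddle point argument shows that
the fictional input absorbs the difference. We now sketch the consequences.

\paragraph{Competitive Analysis and Bandit Learning Coincide:}
Consider any Lipschitz goal that favors a small load for the learner and large
loads for the policies. It may be nonconvex, and may depend on the whole path of
the loads. Its minimax values for a second mover and for a bandit learner differ
by $\tilde O(\sqrt{KT})$ (Theorem~\ref{thm:equiv}). In particular, for every
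monotone norm, the best competitive ratio against a fixed mixture of policies is
the same in the two models. If the costs are linear in $D$ features, the reduction
works with $D$ in place of $K$. Some restriction on the benchmark is unavoidable,
since a first mover cannot compete with the best action of each round even when
$d=1$.

\paragraph{Bandits with Knapsacks:}
For adversarial bandits with $d$ budgets, Immorlica et al.~\cite{ISSS} obtained
competitive ratio $O(d\log T)$. Kesselheim and Singla~\cite{KS} improved this to
$O(\log d\cdot\log T)$, the best bound we know of for general budgets. We show
that the two logarithms add, and we find the leading constant. With additive error
$T^{1/2+o(1)}$, the optimal ratio in the contextual problem is
$(1+o(1))\ln(d\sqrt T)$ (Section~\ref{sec:bwk}).

\paragraph{Learning to Balance Load:}
For the makespan problem of Even-Dar et al.~\cite{EKMM} on $d$ machines, the best
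regret bound we know of is $O(\sqrt{T\ln d})$, with full
information~\cite{RST,Kwon,LHT}. We obtain $O(\sqrt{T\ln d}+d\ln d)$ with bandit
feedback, and $O(\sqrt{(T/d)\ln d}+\ln d)$ with full information
(Corollary~\ref{cor:makespan}).

\paragraph{The Limits of Simulation:}
Our $\sqrt T$ bounds assume that the learner sees her own cost, and that lowering
an admissible cost keeps it admissible. If either assumption is dropped, the price
of moving first can be $\Omega(T^{2/3})$ (Section~\ref{sec:limits}).

\subsection{Additional Related Work}

The closest earlier idea is the response-based approachability of Bernstein and
Shimkin~\cite{BS}. Their learner invents an action for the adversary, applies a
fixed response map to it, and steers her real payoffs towards the invented ones.
In differential games, the same idea is the ``control with a guide'' of Krasovskii
and Subbotin~\cite{KrS}. Our warm-up (Proposition~\ref{prop:warm}) is this idea
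stated in the framework of~\cite{LNPR}. These arguments require the tracked
quantities to be observed, and our contribution is to remove that requirement at
the optimal price. General methods for partial feedback lose $T^{2/3}$. Examples
are approachability under partial monitoring~\cite{KP} and the conversion of
offline greedy algorithms into bandit algorithms~\cite{NGWSB}.

Learning with vector costs was studied in~\cite{EKMM,AFFT,KS,KMS}. The bandit
algorithms of~\cite{ISSS,KS,KMS} feed a Lagrangian, or the gradient of a potential
tailored to the goal, to a scalar no-regret algorithm. Our reduction does not know
the goal. Opportunistic approachability~\cite{MMOSZ} improves on worst-case
targets in another direction, by adapting to the set of actions the adversary
uses.

We use several standard tools: implicit exploration estimates~\cite{KNVM,Neu},
linear multiplicative updates~\cite{CMS}, and a soft truncation in the style of
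Catoni~\cite{Catoni}. Refusing to play actions of small probability is familiar
from first-order regret bounds~\cite{AAGO,ABL}.

\section{General Framework}

\subsection{The Setting}

A Learner (she) faces an Adversary (he). There are $d$ resources and a set $\Pi$
of $N$ policies. A \emph{cost matrix} $y$ has a row $y(a)\in[0,1]^d$ for each
action $a$, and we write $y(x)=\sum_a x_ay(a)$ for a distribution $x$ over
actions. Round $t=1,2,\dots$ goes as follows.
\begin{enumerate}
\item The Adversary reveals an \emph{environment}, which consists of:
  \begin{enumerate}
  \item a set $\cA^t$ of at most $K$ actions, and a recommendation
  $\pi^t\in\Delta\cA^t$ from each $\pi\in\Pi$;
  \item a nonempty convex compact set $\cY^t$ of cost matrices that is
  \emph{down-closed}: if $y\in\cY^t$ and $0\le y'\le y$ entrywise, then
  $y'\in\cY^t$.
  \end{enumerate}
\item The Learner chooses $x^t\in\Delta\cA^t$.
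\item The Adversary sees $x^t$ and chooses $y^t\in\cY^t$.
\item The Learner draws $a^t\sim x^t$. She pays and observes the row $y^t(a^t)$.
\end{enumerate}
The basic example of $\cY^t$ is the set of all cost matrices, possibly with some
entries fixed at zero. The loads are
\[
L^t=\sum_{s\le t}y^s(a^s),\qquad L^t_\pi=\sum_{s\le t}y^s(\pi^s).
\]
The Adversary is adaptive. We may take him to be deterministic, so that only
finitely many histories can occur by each round. We write $\E_t$ for the
expectation over the draw of $a^t$, given everything before it. For a failure
probability $\delta\in(0,1)$, we set
\[
\Lambda=\ln\big(2d(N+1)/\delta\big).
\]

\begin{definition}[Second Mover]
A second mover is a deterministic online algorithm $\Alg$, with arbitrary memory.
In round $t$ it receives the environment and a matrix $\hat y^t\in\cY^t$, and then
outputs $\hat x^t\in\Delta\cA^t$. The loads on its input are
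$\hat L^t=\sum_{s\le t}\hat y^s(\hat x^s)$ and
$\hat L^t_\pi=\sum_{s\le t}\hat y^s(\pi^s)$.
\end{definition}

\begin{definition}[Simulation]
Suppose that the Learner, while playing, feeds $\Alg$ the real environments and
matrices $\hat y^t$ of her own choice. She achieves an
\emph{$(\epsilon,R)$-simulation} of $\Alg$ if for all rounds $t$, all $j\in[d]$
and all $\pi\in\Pi$,
\[
L^t_j\le(1+\epsilon)\hat L^t_j+R
\qquad\text{and}\qquad
\hat L^t_{\pi,j}\le(1+\epsilon)L^t_{\pi,j}+R .
\]
\end{definition}

\subsection{Warm-Up: Observed Losses}

We first show what simulation looks like in the setting of Lee et al. There, round
$t$ reveals finite-dimensional convex compact sets $\cX^t,\cY^t$ and a continuous
loss $\ell^t:\cX^t\times\cY^t\to[-C,C]^d$ with convex-concave coordinates. The
Learner picks $x^t$, the Adversary picks $y^t$, and she observes
$\ell^t(x^t,y^t)$. Let $d\ge2$ and $T\ge\ln d$.

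\begin{fact}[{\cite[Theorem 2.1]{LNPR}}]\label{fact:amf}
The Learner can guarantee
$\max_j\sum_{t\le T}\ell_j^t(x^t,y^t)\le\sum_{t\le T}w_A^t+4C\sqrt{T\ln d}$.
\end{fact}

\begin{proposition}\label{prop:warm}
For any online algorithm that answers $\hat y^t\in\cY^t$ with $\hat x^t\in\cX^t$,
the Learner can choose $x^t$ and $\hat y^t$ so that, for every $j$,
\[
\sum_{t\le T}\ell^t_j(x^t,y^t)\le
\sum_{t\le T}\ell^t_j(\hat x^t,\hat y^t)+8C\sqrt{T\ln d}.
\]
\end{proposition}

\begin{proof}
Consider the game in which she picks $(x,\hat y)$, an opponent picks
$(y,\hat x)$, and the loss is $\ell^t(x,y)-\ell^t(\hat x,\hat y)$. Its coordinates
are convex-concave and bounded by $2C$. Its AMF value is at most $0$, because if
she moved second she could copy the opponent with $x=\hat x$ and $\hat y=y$. Now
apply Fact~\ref{fact:amf}.
\end{proof}

To compare with policies, one would add the coordinates $-y_j(\pi^t)$ to the loss.
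Under bandit feedback these are not observed, so a different argument is needed.

\subsection{General Algorithm}

We keep a weight for each inequality in the definition of simulation. The weight
$\lambda_j$ grows when the Learner pays more than $\Alg$ on resource $j$. The
weight $\mu_{\pi,j}$ grows when the fictional input overcharges $\pi$ on resource
$j$. All weights start at $1$, and $W^t$ denotes their sum after round $t$. The
weights at the start of round $t$ define the zero-sum game
\[
g^t(x,y)=\sum_j\lambda_j\,y_j(x)-\sum_{\pi,j}\mu_{\pi,j}\,y_j(\pi^t),
\qquad x\in\Delta\cA^t,\ y\in\cY^t .
\]
It is affine in each argument, so it has a saddle point $(q^t,\hat y^t)$:
\begin{equation}\label{eq:saddle}
g^t(q^t,y)\le g^t(q^t,\hat y^t)\le g^t(x,\hat y^t)
\qquad\text{for all }x\in\Delta\cA^t,\ y\in\cY^t .
\end{equation}
The Learner uses both halves of it. She shows $\hat y^t$ to $\Alg$, and plays a
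version of $q^t$ that is shifted \emph{away} from the uniform distribution.

\paragraph{Algorithm 1 (simulation with bandit feedback).}
Fix $\eta\in(0,1)$. In each round $t$:
\begin{enumerate}
\item Compute a saddle point $(q^t,\hat y^t)$ of $g^t$. Give $\hat y^t$ to $\Alg$
and receive $\hat x^t$.
\item Play the distribution $x^t_a\propto\big((1+\eta K)q^t_a-\eta\big)_+$.
\item Form the estimate
$\tilde y^t(a)=\mathbf 1[a=a^t]\,y^t(a)/(x^t_a+\eta)$, and update
\[
\lambda_j\leftarrow\lambda_j\Big(1+\frac{\eta\,y^t_j(a^t)}{1+\eta K}
-\eta\,\hat y^t_j(\hat x^t)\Big),
\qquad
\mu_{\pi,j}\leftarrow\mu_{\pi,j}\Big(1+\eta\,\hat y^t_j(\pi^t)
-\eta\,\tilde y^t_j(\pi^t)\Big).
\]
\end{enumerate}
The weights stay positive, since $x^t_{a^t}>0$ implies
$\eta\,\tilde y^t_j(\pi^t)<1$. The next lemma is the key step. The shift in Step~2
matches the bias of the estimate in Step~3, so that on average the weights see the
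strategy $q^t$ played against another admissible cost matrix.

\begin{lemma}\label{lem:super}
For every $t$, we have $\E_t[W^t]\le W^{t-1}$.
\end{lemma}

\begin{proof}
We drop the superscript $t$. The normalizing sum in Step~2 is at least
$(1+\eta K)-\eta K=1$. Hence $x_a+\eta\le(1+\eta K)q_a$ whenever $x_a>0$. With
$\kappa_a=x_a/(x_a+\eta)\in[0,1]$, this gives
\[
\frac{x_a}{1+\eta K}\le q_a\kappa_a\qquad\text{for every }a .
\]
Define $\bar y(a)=\kappa_ay(a)$. Then $\E_t[\tilde y]=\bar y$, and the last display
gives $y_j(x)/(1+\eta K)\le\bar y_j(q)$. Therefore
\[
\frac{\E_t[W^t]-W^{t-1}}\eta
=\sum_j\lambda_j\frac{y_j(x)}{1+\eta K}-\sum_{\pi,j}\mu_{\pi,j}\,\bar y_j(\pi)
-g(\hat x,\hat y)
\le g(q,\bar y)-g(\hat x,\hat y).
\]
Since $\cY$ is down-closed, $\bar y\in\cY$. So the right side is at most $0$
by~\eqref{eq:saddle}.
\end{proof}

The second lemma says that the estimates do not overcharge any policy, however
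rarely its actions are played.

\begin{lemma}\label{lem:optimism}
For all $t,\pi,j$, we have
$\E_t\big[(1-\eta\,\tilde y^t_j(\pi^t))^{-1}\big]\le\exp\big(\eta\,y^t_j(\pi^t)\big)$.
\end{lemma}

\begin{proof}
Let $c_a=\pi^t_a\,y^t_j(a)\in[0,1]$. The expectation equals
\[
1+\sum_{a:\,x^t_a>0}\frac{x^t_a\,\eta c_a}{x^t_a+\eta(1-c_a)}
\le1+\eta\sum_ac_a=1+\eta\,y^t_j(\pi^t).\qedhere
\]
\end{proof}

\begin{theorem}[Simulation with Bandit Feedback]\label{thm:main}
Let $\epsilon\in(0,1]$ and $\eta=\epsilon/(5K)$. For every second mover and every
Adversary, with probability at least $1-\delta$, Algorithm~1 achieves an
$(\epsilon,\,12K\Lambda/\epsilon)$-simulation. The number of rounds may be
infinite.
\end{theorem}

\begin{proof}
We use Ville's inequality: a nonnegative supermartingale that starts at $c$ ever
exceeds $c'$ with probability at most $c/c'$. By Lemma~\ref{lem:super} and
$W^0=d(N+1)$, with probability at least $1-\delta/2$ no weight ever exceeds
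$e^\Lambda$. By Lemma~\ref{lem:optimism}, each process
$\exp(-\eta L^t_{\pi,j})\prod_{s\le t}(1-\eta\,\tilde y^s_j(\pi^s))^{-1}$ is a
supermartingale that starts at $1$. A union bound shows that, with probability at
least $1-\delta/2$,
\[
\sum_{s\le t}\ln\big(1-\eta\,\tilde y^s_j(\pi^s)\big)\ge-\eta L^t_{\pi,j}-\Lambda
\qquad\text{for all }t,\pi,j .
\]
Assume that both events hold. For $u,u'\ge0$ we have $1+u-u'\ge(1+u)(1-u')$. For
$u\in[0,\eta]$ we have $\ln(1+u)\ge u/(1+\eta)$ and $\ln(1-u)\ge-u/(1-\eta)$. So
the weights after round $t$ satisfy
\[
\Lambda\ge\ln\lambda_j\ge\frac{\eta L^t_j}{(1+\eta K)(1+\eta)}
-\frac{\eta\hat L^t_j}{1-\eta},
\qquad
\Lambda\ge\ln\mu_{\pi,j}\ge\frac{\eta\hat L^t_{\pi,j}}{1+\eta}
-\eta L^t_{\pi,j}-\Lambda .
\]
Put $\beta=\eta K=\epsilon/5$, so that $\eta\le\beta\le1/5$. Rearranging gives
\[
L^t_j\le\frac{(1+\beta)^2}{1-\beta}\hat L^t_j+(1+\beta)^2\frac\Lambda\eta,
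\qquad
\hat L^t_{\pi,j}\le(1+\beta)L^t_{\pi,j}+2(1+\beta)\frac\Lambda\eta .
\]
Finally, $(1+\beta)^2/(1-\beta)\le1+5\beta=1+\epsilon$, and both additive terms are
at most $12K\Lambda/\epsilon$.
\end{proof}

Each round takes one call to $\Alg$, $O(NKd)$ arithmetic operations and one saddle
point computation. When $\cY^t$ is a box, the saddle point is a linear program
with $O(Kd)$ variables and constraints.

\begin{remark}[Full information]\label{rem:full}
If all of $y^t$ is observed, take $\eta=\epsilon/5$, $x^t=q^t$ and
$\tilde y^t=y^t$, and omit the factor $1+\eta K$. Lemma~\ref{lem:super} holds with
$\bar y=y$, and $\ln(1-u)\ge-u/(1-\eta)$ replaces Lemma~\ref{lem:optimism}.
Theorem~\ref{thm:main} then holds with $1$ in place of $K$.
\end{remark}

\begin{remark}[Subsequences]
The proof uses only that $\cY^t$ is closed under scaling down whole rows. So for
any weights $f(t)\in[0,1]$ revealed with the environment, we may append resources
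with costs $f(t)\,y_j(a)$. The simulation then holds on each of $m$ groups or time
intervals at once, and $\Lambda$ grows by $\ln(m+1)$.
\end{remark}

\subsection{Other Feedback Models}

When the Learner sees more, or the real costs have structure, $K$ can be replaced
by a smaller parameter.

\begin{definition}[Feedback with Variance $D$]
The feedback has variance $D$ if the Learner observes her own cost, and the
following holds in every round for every $q\in\Delta\cA^t$. After drawing
$a^t\sim q$, she can compute estimates $z_j(a)$, for all $j$ and all $a$ with
$q_a>0$, such that $\E_t[z_j(a)]=y^t_j(a)$ and $\E_t[z_j(a)^2]\le\sigma(a)$. The
bounds $\sigma(a)$ are known before the draw, and
$\sum_{a:\,q_a>0}q_a\sigma(a)\le D$.
\end{definition}

Here are three standard examples.
\begin{itemize}
\item \emph{Bandit feedback} has $D=K$, by importance weighting with
$\sigma(a)=1/q_a$.
\item \emph{Graph feedback} also reveals the costs of the neighbors of $a^t$ in a
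known undirected graph. Take $\sigma(a)$ to be the reciprocal of the probability
of observing $a$. Then $D$ is the independence number~\cite{MS}.
\item \emph{Linear costs} have the form $y^t_j(a)=\langle\phi_a,\omega^t_j\rangle$
for known features $\phi_a\in\mathbb R^D$. With
$\Sigma=\sum_aq_a\phi_a\phi_a^\top$, take
$z_j(a)=\phi_a^\top\Sigma^+\phi_{a^t}\,y^t_j(a^t)$ and
$\sigma(a)=\phi_a^\top\Sigma^+\phi_a$. The fictional costs still range over all of
$\cY^t$, and need not be linear.
\end{itemize}

\begin{theorem}[Simulation with General Feedback]\label{thm:general}
Suppose that the feedback has variance $D$ and there are $T$ rounds. For every
second mover, the Learner can achieve a $(0,R)$-simulation with probability at
least $1-\delta$, where $R=\sqrt{8(D+4)T\Lambda}$.
\end{theorem}

The proof uses the same saddle point and is given in Appendix~\ref{app:general}.

\section{Deriving Bandit Algorithms from Online Algorithms}

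Fix a horizon $T\ge2$ and a family of environments that the Adversary may use.

\begin{definition}[Monotone Goal]
A goal is a real function $F$, to be minimized, of the sequence of environments and
the load paths $L=(L^t)_{t\le T}$ and $L_\Pi=(L^t_\pi)_{t\le T,\pi\in\Pi}$. It is
\emph{$M$-monotone} if, for each sequence of environments and each $\rho\ge0$,
\[
F(L,L_\Pi)\le F(L',L'_\Pi)+M\rho
\qquad\text{whenever }L\le L'+\rho\text{ and }L'_\Pi\le L_\Pi+\rho
\text{ entrywise}.
\]
\end{definition}

Regret, budget violation and the excess over a competitive ratio are monotone
goals. So are maxima and minima of monotone goals. Let $\Val_2(F)$ be the infimum,
over second movers, of the worst-case value of $F$. Let $\Val_1(F)$ be the infimum,
over Learners with bandit feedback, of the worst-case value of $\E[F]$.

\begin{theorem}[The Price of Moving First]\label{thm:equiv}
For every $M$-monotone goal,
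\[
\Val_2(F)\le\Val_1(F)\le\Val_2(F)
+M\Big(1+\sqrt{8(K+4)\,T\ln\big(2d(N+1)T\big)}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, simulate a second mover using Theorem~\ref{thm:general} with
$D=K$ and $\delta=1/T$. If the simulation succeeds, the real value of $F$ exceeds
the fictional one by at most $MR$. If it fails, the excess is at most $MT$, since
all loads lie in $[0,T]$.

For the lower bound, let $v<\Val_2(F)$. The second mover plays a game of perfect
information and finite length. By backward induction, the Adversary has a strategy
that forces $F>v$ against every sequence of replies. He can use it against a bandit
Learner by treating her sampled actions as the replies.
\end{proof}

The bound is optimal up to the logarithm. If $d=1$, $2\le K\le T$ and $F$ is the
regret to the best fixed action, then $\Val_2(F)\le0$, while
$\Val_1(F)=\Omega(\sqrt{KT})$~\cite{ACFS}.

\paragraph{Competitive Ratios for Vector Costs}
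Let $\|\cdot\|$ be a norm that is monotone on the nonnegative orthant. Let
$\OPT^t=\min_{w\in\Delta\Pi}\|\sum_\pi w_\pi L^t_\pi\|$, and define
$\widehat\OPT{}^t$ in the same way from the $\hat L^t_\pi$. Call a second mover
\emph{$(\alpha,c)$-competitive} if $\|\hat L^t\|\le\alpha\,\widehat\OPT{}^t+c$ on
every input and at every time, where $\alpha,c\ge0$. Any algorithm that is
competitive against the offline optimum qualifies.

\begin{theorem}[Competitive Ratios Are Preserved]\label{thm:ratio}
Run Algorithm~1, as in Theorem~\ref{thm:main}, on an $(\alpha,c)$-competitive second
mover. With probability at least $1-\delta$, for all $t$,
\[
\|L^t\|\le(1+3\epsilon)\,\alpha\,\OPT^t+2c
+(1+2\alpha)\,\|\mathbf 1\|\,\frac{12K\Lambda}\epsilon .
\]
\end{theorem}

\begin{proof}
An $(\epsilon,R)$-simulation gives
$\|L^t\|\le(1+\epsilon)\|\hat L^t\|+R\|\mathbf 1\|$. Evaluating the real optimal
mixture on the fictional input gives
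$\widehat\OPT{}^t\le(1+\epsilon)\OPT^t+R\|\mathbf 1\|$. Combine these with the
guarantee of the second mover, and use $\epsilon\le1$.
\end{proof}

For $d=1$, choosing the cheapest action is $(1,0)$-competitive. Tuning $\epsilon$ to
a bound $L^*$ on $\OPT^T$ gives regret $O(\sqrt{KL^*\Lambda}+K\Lambda)$. This is a
high-probability form of the first-order bound for contextual bandits of Allen-Zhu,
Bubeck and Li~\cite{ABL}.

For $\ell_p$ norms we use the classical greedy rule, which minimizes
$\|\hat L^t\|_p$ in each round~\cite{AAGKKV,Caragiannis}. We recall its analysis.
Let $f=\|\cdot\|_p^p$, and let $z^s$ be the costs of any other sequence of choices,
with partial sums $Z^s$. For $u,z\ge0$, the increment $f(u+z)-f(u)$ is
nondecreasing in $u$. Hence
\[
f(\hat L^t)\le\sum_{s\le t}\big[f(\hat L^{s-1}+z^s)-f(\hat L^{s-1})\big]
\le f(\hat L^t+Z^t)-f(\hat L^t).
\]
Thus $2^{1/p}\|\hat L^t\|_p\le\|\hat L^t\|_p+\|Z^t\|_p$, and the ratio is at most
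$p/\ln2$. For $d\ge3$, taking $p=\ln d$ gives ratio $e\log_2d$ for $\ell_\infty$.
Theorem~\ref{thm:ratio} now recovers the ratios $O(p)$ and $O(\log d)$
of~\cite{KS}, with an additive term independent of $T$.

The greedy rule can also be used in Proposition~\ref{prop:warm}. For changing games
with nonnegative losses it gives
\[
\max_j\sum_t\ell^t_j(x^t,y^t)\le e\log_2d\cdot
\sup_{\hat y^1,\dots,\hat y^T}\ \min_{\hat x^1,\dots,\hat x^T}\
\max_j\sum_t\ell^t_j(\hat x^t,\hat y^t)+8C\sqrt{T\ln d}.
\]
This benchmark allows a new action in every round, as the AMF benchmark does, and it
takes the maximum outside the sum, as the benchmark of~\cite{KS} does.

\paragraph{No Regret for the Makespan}
In the problem of~\cite{EKMM}, the actions are $d\ge2$ machines. Sending job $t$ to
machine $j$ adds an unknown amount $u^t_j\in[0,1]$ to the load of that machine. So
$\cY^t$ consists of the diagonal matrices, $\Pi$ of the $d$ constant policies, and
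the norm is $\ell_\infty$.

\begin{corollary}\label{cor:makespan}
With bandit feedback, the Learner can ensure that with probability at least
$1-\delta$,
\[
\|L^T\|_\infty-\OPT^T=O\big(\sqrt{T\ln(d/\delta)}+d\ln(d/\delta)\big).
\]
With full information, the bound is $O\big(\sqrt{(T/d)\ln(d/\delta)}+\ln(d/\delta)\big)$.
\end{corollary}

\begin{proof}
For $u\ge0$, let $H(u)=\min_{w\in\Delta[d]}\max_jw_ju_j=(\sum_j1/u_j)^{-1}$, which
is $0$ if some $u_j=0$. Also $H(u)=\min_{w\in\Delta[d]}\sum_jw_j^2u_j$, so $H$ is
superadditive. The second mover that splits each job optimally therefore has
$\|\hat L^t\|_\infty\le\sum_{s\le t}H(\hat u^s)\le H(\sum_{s\le t}\hat u^s)
=\widehat\OPT{}^t$. It is $(1,0)$-competitive. Since $\OPT^T\le T/d$,
Theorem~\ref{thm:ratio} bounds the regret by $3\epsilon T/d+36K\Lambda/\epsilon$.
Here $K=d$, and with full information $K$ is replaced by $1$
(Remark~\ref{rem:full}). Take $\epsilon=\min\{1,\sqrt{12Kd\Lambda/T}\}$.
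\end{proof}

\section{Adversarial Bandits with Knapsacks}\label{sec:bwk}

\paragraph{Setting}
In round $t\in[T]$, action $a$ earns a reward $r^t(a)\in[0,1]$ and consumes
$c^t(a)\in[0,1]^d$. A known null action earns and consumes nothing. Each resource
has budget $B\le T$. The Learner's total reward $\REW$ counts only the rounds before
she first exceeds a budget. For $w\in\Delta\Pi$, write $w^t=\sum_\pi w_\pi\pi^t$.
The benchmark is the best fixed mixture of policies, run while its budgets last:
\[
\OPT=\max\Big\{\sum_{t\le\tau}r^t(w^t)\ :\ w\in\Delta\Pi,\ 0\le\tau\le T,\
\sum_{t\le\tau}c^t_j(w^t)\le B\text{ for all }j\Big\}.
\]

We treat $1-r$ as the cost on one more resource. The set $\cY^t$ is the box of all
matrices in which the null action consumes nothing. In fictional inputs the null
action may have a positive reward, which does no harm.

\begin{theorem}[Upper Bound]\label{thm:bwk}
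Let $R$ be the bound of Theorem~\ref{thm:general} for $d+1$ resources, and suppose
that $B\ge2R$. The Learner can ensure that with probability at least $1-\delta$,
\[
\REW\ge\frac{B-R}{B+R+1}\cdot\frac{\OPT}{\ln(1+dT/R)}-3R .
\]
\end{theorem}

\begin{proof}
\emph{The second mover.} We use exponential prices, as in~\cite{AAP}. Let
\[
b=\frac{B-R}{\ln(1+dT/R)},\qquad
\Phi(U)=\frac Rd\sum_{j}\big(e^{U_j/b}-1\big).
\]
Let $U^t$ be the consumption of the second mover through round $t$, and let
$\widehat\REW$ be its total reward. In round $t$ it picks the distribution $x$ that
maximizes the \emph{profit}
\[
\hat r^t(x)-\Phi\big(U^{t-1}+\hat c^t(x)\big)+\Phi\big(U^{t-1}\big).
\]
The Learner simulates it using Theorem~\ref{thm:general}. Assume that the simulation
succeeds.

\emph{The budgets are respected.} The null action shows that every profit is
nonnegative. So $\Phi(U^T)\le\widehat\REW\le T$, which gives $U^T_j\le B-R$ for all
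$j$. Hence the Learner consumes at most $B$ of each resource, and
$\REW\ge\widehat\REW-R$.

\emph{The reward is large.} Let $(w,\tau)$ attain $\OPT$. On the fictional input,
through round $\tau$, the mixture $w$ earns at least $\OPT-R$ and consumes at most
$B+R$ of each resource. Let $\theta=b/(B+R+1)$, which is at most $1$ because
$T\ge2R$. We have $e^{\theta/b}-1\le1/(B+R)$, so by convexity
$e^{\theta c/b}-1\le c/(B+R)$ for $c\in[0,1]$. In each round $t\le\tau$, the second
mover could have put weight $\theta$ on $w^t$ and the rest on the null action.
Summing its profits and using $U^{t-1}\le U^T$, we get
\[
\widehat\REW-\Phi(U^T)
\ge\theta(\OPT-R)-\frac Rd\sum_je^{U^T_j/b}\sum_{t\le\tau}\frac{\hat c^t_j(w^t)}{B+R}
\ge\theta(\OPT-R)-\Phi(U^T)-R .
\]
So $\widehat\REW\ge\theta\,\OPT-2R$, and the theorem follows.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:bwklower}
Let $T\to\infty$ with $d\le T^{O(1)}$, $1\le B\le T/\ln^3T$ and
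$1\le\rho\le T^{1-\Omega(1)}$. There is a policy class with $K=O(\ln T)$ and
$\ln N=O(\ln^3T)$ for which the following holds. Any algorithm, even a second mover,
that guarantees $\E[\REW]\ge\OPT/\alpha-\rho$ on every fixed input has
$\alpha\ge(1-o(1))\ln(dT/\rho)$.
\end{theorem}

The proof is in Appendix~\ref{app:bwk}. To compare the two bounds, suppose that
$d\le T^{O(1)}$, $K\ln(N+1)\le T^{o(1)}$ and $T^{1/2+\Omega(1)}\le B\le T/\ln^3T$.
With $\delta=1/T$ we have $R=T^{1/2+o(1)}$. So in this range, the best worst-case
ratio with additive error $T^{1/2+o(1)}$ is $(1+o(1))\ln(d\sqrt T)$.

\section{The Limits of Simulation}\label{sec:limits}

We now drop each of our two assumptions in turn. The proofs are in
Appendix~\ref{app:limits}.

\begin{theorem}[Cost Sets That Are Not Down-Closed]\label{thm:notdown}
Suppose that the sets $\cY^t$ are only convex and compact, and the feedback is bandit.
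\begin{enumerate}
\item The Learner can achieve a $(0,\,5(K\Lambda)^{1/3}T^{2/3})$-simulation with
probability at least $1-\delta$.
\item There are a fixed environment with $K=d=3$ and $N=1$, and a $2$-monotone goal,
such that $\Val_2(F)=0$ and $\Val_1(F)\ge T^{2/3}/80$ for all large $T$.
\end{enumerate}
\end{theorem}

In part~1 we may append the costs $1-y_j(a)$ as extra resources, which makes the
simulation two-sided. So every Lipschitz goal, monotone or not, transfers at a price
of $\tilde O(K^{1/3}T^{2/3})$.

Finally, no feedback model that hides the Learner's own cost allows simulation at a
$\sqrt T$ price.

\begin{theorem}[Unobserved Own Cost]\label{thm:blind}
Consider a feedback model with two admissible cost matrices $y,y'$ and an action $a$
that gives the same feedback on both, although $y_1(a)<y'_1(a)$. Add a resource on
which $a$ is known to cost $0$ and every other action costs $1$. Then there are a
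second mover and a policy for which any $(0,R)$-simulation that succeeds with
probability $0.9$ has $R=\Omega\big((y_1'(a)-y_1(a))\,T^{2/3}\big)$.
\end{theorem}

\appendix

\section{Other Feedback Models: The Algorithm and Full Proof}\label{app:general}

We keep the weights, the game $g$ and its saddle point $(q,\hat y)$ from
Algorithm~1, and again give $\hat y$ to the second mover. Only the distribution that
is played and the updates change. We drop the superscript $t$, and write $W$ for the
total weight at the start of the round.

\begin{lemma}\label{lem:additive}
Let $\eta\in(0,1/2]$ and $\zeta\ge0$. Suppose that in each round the Learner has a
distribution $x$, numbers $s_{\pi,j}\le1/\eta$ known before the draw, and estimates
$Z_{\pi,j}$ such that $0\le\E_tZ_{\pi,j}\le y_j(\pi)$,
$\E_tZ_{\pi,j}^2\le s_{\pi,j}$, and
\begin{equation}\label{eq:cond}
\sum_j\lambda_j\,y_j(x)-\sum_{\pi,j}\mu_{\pi,j}\big(\E_tZ_{\pi,j}-\eta s_{\pi,j}\big)
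\le g(q,\hat y)+\zeta W .
\end{equation}
Then, with probability at least $1-\delta$, she can achieve a $(0,R)$-simulation for
$T$ rounds, where $R=2\Lambda/\eta+(\zeta+4\eta)T$.
\end{lemma}

\begin{proof}
Let $\psi(u)=u+\sqrt{1+u^2}$. Then $0<\psi(u)\le1+u+u^2/2$ and $1/\psi(u)=\psi(-u)$.
The Learner plays $x$, sets $G_{\pi,j}=\psi(\eta Z_{\pi,j})\exp(-\eta^2s_{\pi,j}/2)$,
and updates
\[
\lambda_j\leftarrow\lambda_j\exp\big(\eta\,y_j(a^t)-\eta\,\hat y_j(\hat x)\big),
\qquad
\mu_{\pi,j}\leftarrow\mu_{\pi,j}\exp\big(\eta\,\hat y_j(\pi)\big)/G_{\pi,j}.
\]
The properties of $\psi$, together with $1+u\le e^u$, give
\begin{equation}\label{eq:G}
\E_t[G_{\pi,j}]\le\exp\big(\eta\,y_j(\pi)\big),
\qquad
\E_t[1/G_{\pi,j}]\le\exp\big(-\eta\,\E_tZ_{\pi,j}+\eta^2s_{\pi,j}\big).
\end{equation}
So in expectation $\mu_{\pi,j}$ is multiplied by at most $e^\xi$, where
$\xi=\eta(\hat y_j(\pi)-\E_tZ_{\pi,j}+\eta s_{\pi,j})\in[-\eta,2\eta]$. Apply the
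bound $e^u\le1+u+4\eta^2$, valid for $|u|\le2\eta\le1$, to both kinds of weights.
By~\eqref{eq:cond} and~\eqref{eq:saddle},
\[
\E_t[W^t]\le(1+4\eta^2)W+\eta\big(g(q,\hat y)+\zeta W-g(\hat x,\hat y)\big)
\le(1+4\eta^2+\eta\zeta)W .
\]
By Ville's inequality, with probability at least $1-\delta/2$, the logarithm of every
weight is at most $\Lambda+(4\eta^2+\eta\zeta)T$ at all times $t\le T$. By the first
bound in~\eqref{eq:G}, Ville's inequality and a union bound, with probability at
least $1-\delta/2$ we have $\sum_{s\le t}\ln G^s_{\pi,j}\le\eta L^t_{\pi,j}+\Lambda$
for all $t,\pi,j$. The lemma follows, because after round $t$
\[
\ln\lambda_j=\eta(L^t_j-\hat L^t_j),\qquad
\ln\mu_{\pi,j}=\eta\hat L^t_{\pi,j}-\sum_{s\le t}\ln G^s_{\pi,j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\eta=\sqrt{2\Lambda/((D+4)T)}$. If $\eta>1/2$, then $R>T$ and there is nothing
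to prove. Otherwise we verify Lemma~\ref{lem:additive} with $x=q$ and $\zeta=\eta D$,
which gives the stated $R$.

Write $\nu_j(a)=\sum_\pi\mu_{\pi,j}\pi_a$, so that
$g(q,y)=\sum_{a,j}(\lambda_jq_a-\nu_j(a))\,y_j(a)$. Call $a$ \emph{usable} if $q_a>0$
and $\sigma(a)\le1/\eta$. For usable $a$, choose $\kappa_j(a)\in[0,1]$ with
\[
\kappa_j(a)\,\nu_j(a)=\min\{\nu_j(a),\lambda_jq_a\}.
\]
That is, we use an estimate only to the extent that the Learner's own play covers the
weight that depends on it. Summing over usable actions, define
\[
Z_{\pi,j}=\sum_a\pi_a\kappa_j(a)z_j(a),\qquad
s_{\pi,j}=\sum_a\pi_a\kappa_j(a)\sigma(a)\le1/\eta .
\]
Then $0\le\E_tZ_{\pi,j}\le y_j(\pi)$, and $\E_tZ_{\pi,j}^2\le s_{\pi,j}$ by
Cauchy--Schwarz.

Now split the left side of~\eqref{eq:cond} into the contributions of the pairs
$(a,j)$. A usable action contributes at most
$(\lambda_jq_a-\nu_j(a))_+\,y_j(a)+\eta\lambda_jq_a\sigma(a)$. An unusable action with
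$q_a>0$ contributes $\lambda_jq_ay_j(a)\le\eta\lambda_jq_a\sigma(a)$. The remaining
actions contribute $0$. So the left side is at most $g(q,\bar y)+\eta DW$, where
$\bar y$ is obtained from $y$ by zeroing the entries with $\lambda_jq_a\le\nu_j(a)$.
Since $\cY$ is down-closed, $\bar y\in\cY$. Hence $g(q,\bar y)\le g(q,\hat y)$
by~\eqref{eq:saddle}.
\end{proof}

\section{Bandits with Knapsacks: Proof of the Lower Bound}\label{app:bwk}

\begin{proof}[Proof of Theorem~\ref{thm:bwklower}]
We join two classical constructions: shrinking sets of resources~\cite{ANR} and
rising prices~\cite{EFKT,ISSS}. Set
\[
k=\lceil\ln T\rceil,\quad h=\lceil T/\ln^3T\rceil,\quad v=k\rho,\quad
n_1=\big\lfloor(k-2)\big(\ln(d/k^2)\big)_+\big\rfloor,\quad
n_2=\lfloor k\ln(h/v)\rfloor .
\]
There are $k$ actions besides the null action. The input has
$n_1+n_2=O(\ln^2T)$ phases of $h$ rounds each. For large $T$ these fit into $T$
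rounds, and $B,v\le h$. In any remaining rounds, all rewards and consumptions are
zero.

\emph{First stage.} Draw a hidden resource $J$ uniformly from $[d]$, and let $S=[d]$.
In each of the first $n_1$ phases, split $S$ into $k$ consecutive blocks whose sizes
differ by at most one. In each round of the phase, action $a$ earns $v/(kh)$ and
consumes $B/h$ of every resource in block $a$. After the phase, remove from $S$ a
uniformly random block among the $k-1$ that do not contain $J$. Given the input so
far, $J$ is uniform on $S$.

While $|S|\ge k^2$, each block contains a fraction of $S$ between $(k-1)/k^2$ and
$1/(k-1)$. So a phase shrinks $|S|$ by a factor of at most $e^{1/(k-2)}$. By the
choice of $n_1$, every phase of this stage starts with $|S|\ge k^2$.

\emph{Second stage.} Independently draw $I\in\{0,\dots,n_2\}$ with
$\Pr[I\ge i]=e^{-i/k}$, and let $v_i=ve^{i/k}\le h$. In each round of phase
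$i\le I$ of this stage, every non-null action earns $v_i/h$ and consumes $B/h$ of
every resource left in $S$. In later phases all rewards and consumptions are zero.

\emph{The benchmark.} A policy names one non-null action for each phase of the first
stage. In the second stage it plays a fixed non-null action during at most one phase,
and the null action otherwise. Thus $N=k^{n_1}(n_2+1)$. One of these policies always
picks the block that is about to be removed, and then plays in phase $I$ if $I\ge1$.
It uses each resource in at most one phase, so it respects the budgets. Hence
\[
\E[\OPT]\ge\frac{n_1v}k+\sum_{i=1}^{n_2}\Pr[I\ge i]\,(v_i-v_{i-1})
=v\Big(\frac{n_1}k+n_2\big(1-e^{-1/k}\big)\Big)
\ge(1-o(1))\,v\ln\frac{dT}\rho .
\]

\emph{The algorithm.} We may assume that it plays the null action once it has
exceeded a budget. Then it never consumes more than $B(1+1/h)$ of resource $J$.
Condition on $I=n_2$. Let $u_0$ be its expected consumption of $J$ in the first
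stage, and let $u_i$ be its expected consumption of $J$ in phase $i$ of the second
stage. Then $\sum_{i\ge0}u_i\le B(1+1/h)$.

Its play in the first stage does not depend on $I$. Each non-null action there earns
$v/(kh)$ and, in conditional expectation, consumes at least $(B/h)(k-1)/k^2$ of $J$.
So its expected reward from this stage is at most $\frac k{k-1}\cdot\frac vB\,u_0$.
Its play through phase $i$ of the second stage is the same for all values $I\ge i$.
So its expected reward from that phase is at most $\Pr[I\ge i]\,u_iv_i/B=u_iv/B$.

In total, $\E[\REW]\le(1+o(1))v$. Since $\rho=o(v)$, we conclude that
$\alpha\ge\E[\OPT]/(\E[\REW]+\rho)\ge(1-o(1))\ln(dT/\rho)$.
\end{proof}

\section{The Limits of Simulation: Full Proofs}\label{app:limits}

Both lower bounds rest on a standard fact about sampling.

\begin{lemma}\label{lem:count}
Let $T$ be large and $n=T^{2/3}/8$. No randomized procedure with query access to bits
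$s^1,\dots,s^T$ can, on every input and with probability $0.9$, both read at most $n$
bits and output $S=\sum_ts^t$ up to an error of $n$.
\end{lemma}

\begin{proof}
Let $\Delta=T^{-1/3}/4$, so that $n=\Delta T/2$. Draw the bits independently, either
all with mean $1/2+\Delta$ or all with mean $1/2-\Delta$. By Hoeffding's inequality,
with probability at least $0.9$ we have $S>T/2+n$ in the first case and $S<T/2-n$ in
the second. Consider the event that the procedure reads at most $n$ bits and outputs
more than $T/2$. Its probability is at least $0.8$ in the first case and at most $0.2$
in the second. But this event is determined by the procedure's coins and the first
$\lfloor n\rfloor$ bits that it reads. Each bit contributes relative entropy at most
$16\Delta^2$. By Pinsker's inequality the two probabilities differ by at most
$\sqrt{8n\Delta^2}=1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:notdown}]
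\emph{Part 1.} Let $\gamma=(K\Lambda/T)^{1/3}$. We may assume $\gamma\le1/2$, since
otherwise the claimed bound exceeds $T$. Let $x$ be the mixture of $q$ and the uniform
distribution with weights $1-\gamma$ and $\gamma$. Apply Lemma~\ref{lem:additive} with
\[
\eta=\gamma^2/K,\qquad Z_{\pi,j}=\pi_{a^t}\,y_j(a^t)/x_{a^t},\qquad
s_{\pi,j}=K/\gamma .
\]
We have $\E_tZ_{\pi,j}=y_j(\pi)$, $\eta s_{\pi,j}=\gamma$ and
$y_j(x)\le y_j(q)+\gamma$. So the left side of~\eqref{eq:cond} is at most
$g(q,y)+\gamma W$, and~\eqref{eq:cond} holds with $\zeta=\gamma$. Neither this step
nor the lemma uses down-closedness. The resulting $R$ is at most $5\gamma T$.

\emph{Part 2.} Let $\cY$ consist of the matrices with rows
\[
y(1)=(1,0,0),\qquad y(2)=(0,1,0),\qquad y(3)=(s,1-s,1),\qquad s\in[0,1].
\]
The only policy $\pi$ always recommends action $3$. With $S=\sum_ts^t$, take the
$2$-monotone goal
\[
F=\max\{L^T_1-L^T_{\pi,1},\ L^T_2-L^T_{\pi,2},\ L^T_3\}=\max\{|L^T_1-S|,\ L^T_3\}.
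\]
A second mover obtains $F=0$ by playing $(s^t,1-s^t,0)$. A bandit Learner knows
$L^T_1$, and she reads exactly $L_3^T$ of the values $s^t$. If she had
$\E[F]\le n/10$ on every input, Markov's inequality would give $F\le n$ with
probability $0.9$. This contradicts Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let both the second mover and the policy $\pi$ always play $a$. Let the cost matrix in
round $t$ be $y'$ if $s^t=1$ and $y$ if $s^t=0$. The Learner can learn $s^t$ only by
playing an action other than $a$. The second mover has load $0$ on the added resource,
so in a $(0,R)$-simulation she does this at most $R$ times. It follows that
\[
L^T_{\pi,1}-R\le L^T_1\le\hat L^T_1+R
\qquad\text{and}\qquad
\hat L^T_1=\hat L^T_{\pi,1}\le L^T_{\pi,1}+R .
\]
She knows $\hat L^T_1$, and it is within $2R$ of
$L^T_{\pi,1}=y_1(a)\,T+(y'_1(a)-y_1(a))\,S$. Lemma~\ref{lem:count} therefore gives
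$2R/(y'_1(a)-y_1(a))>T^{2/3}/8$.
\end{proof}

\end{document}
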